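# Adversarial Consistency Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration tests a surrogate loss one input at a time, whereas consistency concerns every data distribution. This paper addresses the following question:

*Is there any effective test that tells whether a surrogate loss is adversarially consistent?*

For the usual binary margin losses, calibration is such a test. We prove that in multiclass classification no test exists. For every fixed dimension $d\ge2$ and attacks in the $\ell_\infty$ norm, consistency with respect to the adversarial $0/1$ loss is undecidable, even among calibrated shifted ramp losses. We turn each set of Wang tiles into such a loss. It is consistent exactly when the tiles admit no periodic tiling, and it has a distribution-free excess risk bound exactly when they admit no tiling at all. In particular, some consistent losses have no distribution-free bound. For the same family of losses, we give exact criteria on the line and in dimension at least the number of classes.

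## 1 Introduction

Adversarial training minimizes the worst value of a surrogate loss over a ball around each input. The procedure is justified when the surrogate is *consistent*, meaning that its minimizing sequences also minimize the adversarial $0/1$ risk. Without an adversary, consistency can be checked on distributions with a single input. This reduction, known as *calibration*, underlies the classical theory of surrogate losses (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007).

Meunier et al. (2022) pointed out that an adversary couples nearby inputs, so that the reduction may fail. They showed that convex margin losses are not adversarially calibrated, proved that *shifted odd losses* are, and conjectured that the latter are consistent. Frank and Niles-Weed (2023) confirmed the conjecture, and Frank (2025) added a linear excess risk bound. For monotone binary margin losses, calibration therefore suffices after all. One might hope that in general it suffices too, or can be replaced by some other finite test.

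**Objective & Contributions.** We show that this hope fails for shifted odd losses themselves, once there are several classes and the shift may depend on the pair of classes. Section 2 defines these losses. Section 3 relates their consistency to fractional colouring and gives exact criteria for calibration and for consistency in the extreme dimensions. Section 4 contains the main theorem, which has three consequences in each fixed dimension $d\ge2$:

- No algorithm decides adversarial consistency.
- Testing distributions with a computably bounded number of atoms is not enough.
- Calibration, consistency and the existence of a distribution-free excess risk bound are three different properties.

## 2 Calibration, Consistency and Uniform Consistency

### 2.1 Notations and Preliminaries

Inputs lie in $\mathbb R^d$ with the sup norm $\|\cdot\|$, and $B_\delta(x)$ is the closed ball. The labels are $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. A Borel function $f:\mathbb R^d\to\mathbb R^K$ predicts $\hat f(z)=\operatorname{argmax}_y f_y(z)$, with a fixed rule for ties. Given a bounded continuous loss $\phi:\mathbb R^K\times\mathcal Y\to\mathbb R_+$ and $\varepsilon>0$, put
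$$l_\varepsilon(x,y,f)=\sup_{z\in B_\varepsilon(x)}\mathbf 1_{\hat f(z)\ne y},\qquad \phi_\varepsilon(x,y,f)=\sup_{z\in B_\varepsilon(x)}\phi(f(z),y).$$
Such suprema are universally measurable (Meunier et al., 2022, Proposition 2.1). After rescaling the inputs, **we take $\varepsilon=1/2$**.

For a Borel distribution $\mathbb P$ on $\mathbb R^d\times\mathcal Y$, let $\mathcal R(f)$ and $\mathcal R_\phi(f)$ be the expectations of these two losses, and let $\mathcal R^\star,\mathcal R^\star_\phi$ be their infima over $f$. The excess risks are $\mathcal E=\mathcal R-\mathcal R^\star$ and $\mathcal E_\phi=\mathcal R_\phi-\mathcal R_\phi^\star$.

**Definition 2.1.** The loss $\phi$ is *consistent for $\mathbb P$* if $\mathcal E_\phi(f_n)\to0$ implies $\mathcal E(f_n)\to0$, and *consistent* if this holds for all $\mathbb P$. It is *uniformly consistent* if for each $\xi>0$ there is $\delta>0$ such that, for all $\mathbb P$ and $f$,
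$$\mathcal E_\phi(f)\le\delta\implies\mathcal E(f)\le\xi .$$
*Calibration* and *uniform calibration* are the same two properties restricted to distributions whose input marginal is a Dirac mass.

Uniform consistency is the existence of a distribution-free excess risk bound, with no requirement on its rate.

### 2.2 Existing Results in the Binary Setting

**Theorem 2.1** (Meunier et al., 2022; Frank and Niles-Weed, 2023; Frank, 2025). *Consider a binary margin loss $\varphi(yf(x))$, where $\varphi$ is continuous, nonincreasing and tends to $0$ at $+\infty$. Adversarial calibration, consistency and uniform consistency are each equivalent to $\inf_t\frac12(\varphi(t)+\varphi(-t))<\varphi(0)$.*

### 2.3 Shifted Ramp Losses with Several Classes

Let $\psi(t)=\max(-\frac12,\min(\frac12,-t))$. For $\tau>0$, the function $\frac12+\psi(t-\tau)$ is the shifted ramp loss of Meunier et al. (2022). We allow a smaller shift between certain pairs of classes, which may be thought of as similar.

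**Definition 2.2.** Let $H$ be a graph on $\mathcal Y$ and $0<r<\frac12$. Set $\tau_{yj}=\frac12-r$ if $yj$ is an edge of $H$, and $\tau_{yj}=\frac12$ otherwise. Define
$$\phi^{H,r}(s,y)=\tfrac12+\psi\Big(\min_{j\ne y}\,(s_y-s_j-\tau_{yj})\Big).$$

This loss is Lipschitz and piecewise linear, with values in $[0,1]$. If $s$ is the indicator vector of a clique of at least two classes, each of these classes has loss $1-r$. Thus $r$ is the reward for a tie.

## 3 Solving Calibration and the Extreme Dimensions

### 3.1 A Sufficient and a Necessary Condition

Two points $(x,y),(x',y')$ *conflict* if $y\ne y'$ and $\|x-x'\|\le1$. A set of points is *independent* if it contains no conflict. It is *compatible* if any two of its points that conflict have labels adjacent in $H$.

For a finite measure $\mu$, let $\alpha_\mu(T)$ be the supremum of the masses of measurable independent subsets of $T$. For finite nonempty $T$, the number
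$$\chi_f(T)=\max_\mu\ \mu(T)/\alpha_\mu(T)$$
is the fractional chromatic number of its conflict graph. Let $\chi_d(H)$ be the supremum of $\chi_f(T)$ over finite compatible sets $T\subset\mathbb R^d\times\mathcal Y$.

**Theorem 3.1.** *Let $\phi=\phi^{H,r}$.*

1. *If $r\chi_d(H)<1$, then $\mathcal E(f)\le\mathcal E_\phi(f)/(1-r\chi_d(H))$ for all $\mathbb P$ and $f$. For finitely supported $\mathbb P$, one may replace $\chi_d(H)$ by the maximum of $\chi_f$ over compatible subsets of the support.*
2. *If a finite compatible set $T$ has $r\chi_f(T)\ge1$, then $\phi$ is inconsistent for some distribution with at most $|T|$ atoms.*

The proof is in Appendix A. On a compatible set, the surrogate can either collect $r$ everywhere through ties or collect $1$ on an independent subset. Consistency requires the second option to be strictly better.

### 3.2 Positive Results

Write $\omega(H)$ for the clique number of $H$ and $\chi_f(H)$ for its fractional chromatic number.

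**Corollary 3.1.** *The loss $\phi^{H,r}$ is calibrated if and only if $r\omega(H)<1$. For $d=1$, it is consistent if and only if $r\omega(H)<1$. For $d\ge K$, it is consistent if and only if $r\chi_f(H)<1$. In each case, the property is uniform whenever it holds.*

The proof is in Appendix B. For example, take the five-cycle for $H$ and $\frac25\le r<\frac12$. The loss is calibrated, and consistent on the line, but not consistent on $\mathbb R^5$.

## 4 Adversarial Consistency in a Fixed Dimension

### 4.1 Losses and Tilings

A *Wang tile* is a unit square with a letter on each side. A *tiling* by a finite set $W$ of tiles is a map $\mathbb Z^2\to W$ in which touching sides carry the same letter. It is *periodic* if it is invariant under $p\mathbb Z^2$ for some $p\ge1$.

We use the following facts. The existence of a tiling is undecidable, and some sets admit tilings but no periodic one (Berger, 1966). The existence of a periodic tiling is also undecidable (Gurevich and Koryakov, 1972). By compactness, a set that tiles arbitrarily large squares tiles the plane.

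**Theorem 4.1 (Main theorem).** *Let $d\ge2$. There are an integer $M\ge3$ and an algorithm mapping each tile set $W$ to a graph $H$ such that, on $\mathbb R^d$, the loss $\phi^{H,1/M}$ has the following properties.*

1. *It is uniformly calibrated.*
2. *It is consistent if and only if $W$ admits no periodic tiling.*
3. *It is uniformly consistent if and only if $W$ admits no tiling. In that case $\mathcal E\le C\mathcal E_\phi$ for a constant $C$ independent of $\mathbb P$.*

The proof occupies Appendices C–G. The graph $H$ is $M$-colourable, so ties can compete with the best classifier only on a set whose colour classes are all nearly maximum independent sets. In such a set, most points conflict with points of every other colour. We design $H$ so that these forced conflicts trace out the paths of a grid carrying tiles.

The difficulty is that going east and then north need not lead to the same place as going north and then east. This is where the dimension enters. Each point forces an almost perfect packing of unit cubes around itself. There is no room for two such packings to interpenetrate, so the two routes must meet, and a tiling results.

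### 4.2 Negative Results

Fix any $d\ge2$, and let $M$ be as in Theorem 4.1.

**Corollary 4.1.** *No algorithm decides from $H$ whether $\phi^{H,1/M}$ is consistent on $\mathbb R^d$, even under the promise that it is uniformly calibrated. The same holds for uniform consistency.*

**Corollary 4.2.** *Some loss $\phi^{H,1/M}$ is consistent on $\mathbb R^d$ but has no distribution-free excess risk bound.*

Both follow at once from the theorem and the facts recalled above. Calibration involves distributions with at most $K$ atoms. The next result, proved in Appendix H, shows that allowing more atoms does not repair it.

**Corollary 4.3.** *For every computable function $N$, there is a loss $\phi^{H,1/M}$, on some number $K$ of classes, that is inconsistent on $\mathbb R^d$ but consistent for all distributions with at most $N(K)$ atoms.*

## 5 Related Work and Discussions

**Adversarial surrogates.** Bao et al. (2020) and Awasthi et al. (2021) study calibration for restricted hypothesis classes, and the latter already separate it from consistency in that setting. Here the classifier ranges over all Borel functions. Awasthi et al. (2022) prove multiclass adversarial bounds with additive minimizability gaps, which do not by themselves imply consistency. The closest results are those of Theorem 2.1, whose extension beyond two classes is listed as open by Frank (2025). We know of no earlier undecidability result for adversarial consistency.

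**Conflict graphs.** The description of multiclass adversarial risk by independent sets appears in Dai et al. (2023) and Gnecco Heredia et al. (2025). The latter use perfect graphs and odd cycles to study the value of randomization. Our rounding in Appendix A is related to half-integrality for vertex packing (Nemhauser and Trotter, 1975). Odd subdivision and gluing are classical ways to build graphs in which every edge matters for the independence number (Lovász and Plummer, 1986, Chapter 12). Appendix C gives a version with local certificates.

**Scope.** The number of classes is part of the input, and we do not settle decidability for a fixed $K$. The proof uses the sup norm, through an almost optimal cube packing threaded by a path. Other norms remain open. Finally, our instances concern an exact value of $r$: for the graphs constructed, every $r<1/M$ gives a consistent loss.

## 6 Conclusion

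Meunier et al. (2022) warned that adversarial consistency need not reduce to a pointwise problem. For multiclass shifted ramp losses in a fixed dimension $d\ge2$, it reduces to no decidable problem at all. An effective characterization must therefore restrict the losses, for instance through label symmetry, or ask for consistency in all dimensions at once, as Corollary 3.1 permits.

# Appendix

## A Proof of Theorem 3.1

Put $a^\star=\alpha_{\mathbb P}(\mathbb R^d\times\mathcal Y)$. For a compact set $V$, let $f^V_y(z)=1$ if $V$ contains a point $(x,y)$ with $z\in B_\varepsilon(x)$, and $f^V_y(z)=0$ otherwise. If $V$ is independent, both adversarial losses of $f^V$ vanish on $V$. Conversely, the zero set of $l_\varepsilon(\cdot,\cdot,f)$ is always independent. By inner regularity,
$$\mathcal R^\star=1-a^\star,\qquad\mathcal R_\phi^\star\le1-a^\star .$$

**Lemma A.1.** *For every $f$ there are disjoint universally measurable sets $S,T$, with no conflict between them, such that $l_\varepsilon(\cdot,\cdot,f)=0$ on $S$, the set $T$ is compatible, and $1-\mathcal R_\phi(f)\le\mathbb P(S)+r\mathbb P(T)$. Moreover,*
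$$\alpha_{\mathbb P}(T)-r\mathbb P(T)\le\mathcal E_\phi(f),\qquad \mathcal E(f)\le\mathcal E_\phi(f)+r\mathbb P(T).\tag{1}$$

*Proof.* Let
$$g(x,y)=\inf_{z\in B_\varepsilon(x)}\min_{j\ne y}\big(f_y(z)-f_j(z)+r\mathbf 1_{yj\in H}\big),$$
so that $1-\phi_\varepsilon=\min(1,\max(0,g))$. The balls of two conflicting points meet. Hence their values of $g$ sum to at most $2r$, and to at most $0$ if their labels are not adjacent. For $0<t<r$, the sets $S_t=\{g>2r-t\}$ and $T_t=\{t<g\le2r-t\}$ therefore have the required structural properties.

Pointwise,
$$1-\phi_\varepsilon\le\frac1r\int_0^r(\mathbf 1_{S_t}+r\mathbf 1_{T_t})\,dt .$$
Indeed, the right side equals $g$ for $g\in[0,r]$, equals $(g-r)/r+2r-g\ge g$ for $g\in[r,2r]$, and equals $1$ for $g\ge2r$. Integrate against $\mathbb P$ and choose a value of $t$ achieving at least the average. This gives $S$ and $T$ with
$$a^\star-\mathcal E_\phi(f)\le1-\mathcal R_\phi(f)\le\mathbb P(S)+r\mathbb P(T).$$
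Now (1) follows from $\mathbb P(S)+\alpha_{\mathbb P}(T)\le a^\star$ and $\mathcal E(f)\le a^\star-\mathbb P(S)$. ∎

**Lemma A.2.** *Let $T$ be measurable and compatible, $Q$ a unit cube, and $\zeta>0$. There are a finite compatible set $T'$ and a measure $\mu$ on it such that $\mathbb P(T)-\zeta\le\mu(T')\le1$, $\alpha_\mu(T')\le\alpha_{\mathbb P}(T)$, and some unit cube has $\mu$-mass at least $\mathbb P(T\cap(Q\times\mathcal Y))-\zeta$.*

*Proof.* Pass to a compact subset of $T$, losing mass at most $\zeta$. Its points with distinct nonadjacent labels are at distance at least $1+3\delta$, for some $\delta>0$. Partition it into finitely many Borel pieces of constant label and diameter at most $\delta$, each inside or outside $Q$. Move the mass of each piece to one of its points, and divide all positions by $1+2\delta$. The result is compatible, and any conflict between two pieces gives a conflict between their representatives. ∎

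*Proof of part 1.* Lemma A.2 gives $\alpha_{\mathbb P}(T)\ge\mathbb P(T)/\chi_d(H)$. Substitute this in (1) and eliminate $\mathbb P(T)$. For finitely supported $\mathbb P$, intersect $T$ with the support instead of using Lemma A.2. ∎

A slight contraction of a finite set preserves its conflict graph and puts conflicting points at distance less than $1$. We apply it whenever we use the next lemma. For finite $V$, let $S(V)$ be the set of its points with no conflict in $V$. Put $T(V)=V\setminus S(V)$ and
$$\operatorname{val}(V)=\mathbb P(S(V))+r\mathbb P(T(V)).$$

**Lemma A.3.** *Let $V$ be finite and compatible, with conflicting points at distance less than $1$. There are functions $f_n$ with $1-\mathcal R_\phi(f_n)\ge\operatorname{val}(V)-1/n$, whose adversarial $0/1$ loss equals $1$ on $T(V)$ and at every point in conflict with $S(V)$.*

*Proof.* The surrogate loss of $f^V$ is $0$ on $S(V)$ and at most $1-r$ on $T(V)$. For each $(x,y)\in T(V)$, choose $z$ in the intersection of its ball with that of a conflicting point of $V$. These intersections have interior, so the chosen points can be distinct. Lower $f_y^V(z)$ by $1/n$, so that $y$ is not predicted at $z$. The balls around $S(V)$ are unaffected, and on each of them its own label is predicted. ∎

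*Proof of part 2.* By hypothesis, there is a distribution $\mathbb P$ with finite compatible support $U$ and $a^\star\le r$. Choose $V\subset U$ maximizing $\operatorname{val}(V)$. We can ensure $T(V)\ne\emptyset$. This is automatic if the maximum exceeds $a^\star$. Otherwise $V=U$ is a maximizer, since $\operatorname{val}(U)\ge r$, and $U$ is not independent.

Lemma A.1 gives $1-\mathcal R^\star_\phi\le\operatorname{val}(V)$, so the sequence of Lemma A.3 minimizes $\mathcal R_\phi$. Every point of $U\setminus V$ conflicts with $S(V)$, since otherwise adding it would increase the value. Thus $1-\mathcal R(f_n)\le\mathbb P(S(V))$. This is less than $a^\star$, because $S(V)$ stays independent when a point of $T(V)$ is added. ∎

## B Proof of Corollary 3.1

A compatible set with a single input is a clique of $H$. Theorem 3.1 gives the claim on calibration, since the proof of its second part keeps such a set at a single input.

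For $d=1$, write $(x,y)\prec(x',y')$ if $x<x'$ and the points do not conflict. This relation is transitive: along two steps, either some gap exceeds $1$ or all three labels are equal. In a compatible set, antichains have size at most $\omega(H)$ and chains are independent. Dilworth's theorem gives $\chi_1(H)\le\omega(H)$, and a clique attains this value.

In any dimension, labels give a homomorphism from a compatible conflict graph to $H$, so $\chi_d(H)\le\chi_f(H)$. For $d\ge K$, place label $y$ at $(\min(2,\operatorname{dist}_H(y,j)))_{j\le K}$, padded with zeros. The conflict graph is $H$, so the bound is attained. Theorem 3.1 concludes. ∎

## C Critical Networks

Write $\alpha(F)$ for the independence number of a finite graph $F$. A *witness* for an edge $e$ is a set of $\alpha(F)+1$ vertices spanning $e$ and no other edge. An *odd subdivision* replaces each edge by a path with an odd number of edges.

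A *block* is obtained from $K_4$, with one *hub* and three *corners*, by replacing each edge between corners by a *rim* $a,s,t,p,q,a'$, oriented either way. To *link* two rims of different blocks, identify their vertices $s$, identify their vertices $t$, and join their vertices $p$ by an edge, called the *bridge*.

Let $\Gamma$ be a simple graph of maximum degree three. Form $F(\Gamma)$ by taking one block for each vertex and one link for each edge, using each rim at most once. Its *base set* $I$ consists of all hubs and all vertices $t$ and $q$. This set is independent.

A *network* is an odd subdivision of $F(\Gamma)$. We keep the words block and bridge for the subdivided objects. Orient each subdividing path as $u_0,\dots,u_{2k+1}$. A set of original vertices is *extended* along this path by adding $u_2,u_4,\dots,u_{2k}$ if it contains $u_0$, and $u_1,u_3,\dots,u_{2k-1}$ otherwise. The extension of $I$ is the base set of the network, again denoted by $I$.

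**Lemma C.1.** *In a finite network, $I$ is a maximum independent set. For every ordered edge $(u,v)$, some maximum independent set omits $u$, contains $v$ and no other neighbour of $u$, and differs from $I$ only within a bounded graph distance of $u$. The bound depends only on the longest subdividing path.*

*Proof.* It suffices to show that $I$ is maximum and that every edge has a witness equal to $I$ away from that edge. Deleting $u$ from the witness for $uv$ then gives the result.

*Subdivision.* Consider a graph of minimum degree at least two in which every edge has a witness, and an odd subdivision of it. An independent set contains at most $k$ inner vertices of a path $u_0,\dots,u_{2k+1}$, and at most $k-1$ if it contains both ends. Deleting one end of each path of the second kind shows that $\alpha$ increases by at most $\sum k$. Extension shows equality.

To obtain a witness for $u_iu_{i+1}$, use the vertices $u_i,u_{i-2},\dots$ and $u_{i+1},u_{i+3},\dots$ on its path. If $i$ is even, these are both ends and $k$ inner vertices. Elsewhere, use the extension of a witness for the original edge. If $i$ is odd, they are $k+1$ inner vertices. Elsewhere, use the extension of a maximum independent set omitting both ends. Such a set is obtained by deleting $u_0$ from a witness for another edge at $u_0$.

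Extension is a local rule, so these operations preserve locality. It remains to treat $F(\Gamma)$. Applying the above to $K_4$ shows that a block has independence number $7$ and a witness for every edge.

*The base set is maximum.* Given an independent set, call a rim *full* if both its corners belong to the set. The hub and corners of a block contribute at most one plus its number of full rims. The interior of an unlinked rim contributes at most $2$, and at most $1$ if the rim is full. The six inner vertices of two linked rims contribute at most $3$, $2$ or $1$, according as zero, one or two rims are full. In the last case, only the triangle formed by $t$ and the bridge is available. Summing these bounds gives $|I|$.

*Witnesses.* For an edge of a block, replace the seven vertices of $I$ in that block by a witness in the block. The outside neighbours of the block are corners and vertices $p$, none of which is in $I$. So no further edge is spanned.

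For a bridge, take a witness for $tp$ in each of its two blocks and delete $t$. Neither set contains $s$. Their union has $14$ vertices and spans only the bridge. Substitute it for the $13$ vertices of $I$ in the two blocks. ∎

## D A Network That Fills Space

We regard a subset of $\mathbb R^d$ as a graph by joining points at distance at most $1$.

**Lemma D.1.** *Let $d\ge2$ and $\gamma>0$. There are an integer $L>1$ and a locally finite set $G\subset\mathbb R^d$ that is an $L\mathbb Z^d$-periodic network with the following properties.*

- **(a)** *The graph distance between $u,v\in G$ is at most $(1+\gamma)\|u-v\|+O(1)$.*
- **(b)** *$G$ contains a periodic independent set $A$ with at least $(1-\gamma)L^d$ points per period.*
- **(c)** *The blocks are partitioned into translates $\mathcal B_z=\mathcal B_0+Lz$, $z\in\mathbb Z^d$, of a finite family connected by links. Each $\mathcal B_z$ is linked to $\mathcal B_{z+e_i}$ for every $i$.*

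*Proof.* All choices below are periodic, and lengths are measured in the sup norm.

*The drawing.* Let $Z$ be the graph joining the centre of each integer unit cube to its $2^d$ corners by segments. Integer points at distance $n$ are joined in $Z$ by $2n$ segments of length $\frac12$. Choose disjoint closed axis-parallel cubes, called *boxes*, finitely many per period, that avoid $Z$ and cover a fraction at least $1-\gamma/2$ of the volume.

Replace each vertex of $Z$ by a finite tree to obtain a graph $\Gamma$ of maximum degree three, planar if $d=2$. The trees at $0$ and $(\frac12,\dots,\frac12)$ form $\mathcal B_0$, which gives (c).

Draw $F(\Gamma)$ without crossings in a thin neighbourhood of $Z$. Each segment of $Z$ becomes a pair of almost straight *long edges*, namely $as$ and $qa'$ of one of the two linked rims. All other edges form connected clusters, of arbitrarily small total length, at the vertices of $Z$. This is possible also for $d=2$: a block is planar with its rims on the outer face, and two rims running side by side can be linked without crossings.

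Next reroute some long edges, at most one from each pair, so that each box is traversed once. The edge enters at the corner with smallest coordinates and leaves at the opposite corner, along straight pieces in direction $e_1$. For $d\ge3$, arcs do not disconnect space, so this is possible. For $d=2$, route the long edge on the north-east border of each face of $Z$ through all boxes of that face.

Finally, make all arcs outside the boxes regular and $C^1$. At each vertex, let the incident arcs begin with straight pieces in distinct directions of $\{-1,1\}^d$. This changes lengths arbitrarily little. We can therefore pass between neighbouring clusters, including travel within them, along a route of length at most $(1+\gamma/2)/2$.

*Points on the arcs.* Dilate the drawing by a large integer $L$. Cut each arc outside the boxes, of length $\ell$ say, into $\lceil\ell\rceil$ or $\lceil\ell\rceil+1$ equal steps. The choice lets us give each edge an odd total number of steps, including those inside boxes defined below.

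For large $L$, steps have length in $[0.9,1]$ and there are no unwanted adjacencies, for three reasons. Disjoint compact parts of the drawing move far apart. Short chords of a regular $C^1$ arc have almost the length of the arc. On rays with distinct directions in $\{-1,1\}^d$, the distance between two points is the sum of their distances to the common origin.

*Points in a box.* Write a dilated box as $[0,\ell]^d$. Let $n$ be the largest odd integer with $h=\ell/(n-1)>1$, and put the grid $\{0,h,\dots,\ell\}^d$ in $A$. Insert midpoints along its rows parallel to $e_1$. For large $L$ we have $h\le2$, so each row is an induced path and different rows are nonadjacent.

Order the rows by a back-and-forth Hamiltonian path of $\{0,\dots,n-1\}^{d-1}$ from the origin to the opposite corner. Join consecutive rows alternately beyond the faces $x_1=\ell$ and $x_1=0$. For each junction, use one point at distance $1$ from the face, opposite the midpoint of the two row ends.

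Junctions at the same face involve disjoint pairs of rows. They are thus at distance at least $h$ from one another, and from all other rows and their prolongations. Since $n$ is odd, we obtain an induced path between the prescribed corners.

The resulting set $G$ is a network. Property (b) holds for large $L$ because $n/\ell\to1$. Property (a) follows by using the long edges that were not rerouted, since every vertex is at bounded graph distance from a cluster. ∎

## E Construction of the Graph $H$

**Constants.** Choose $0<\gamma<1/100$ with
$$(1-2\gamma)(1+8^{-d})>(1+3\gamma)^d.\tag{2}$$
Take $G$ from Lemma D.1, translated so that $0$ is a hub of $\mathcal B_0$. Choose $\rho\ge1/\gamma$ so large that the following hold.

- For $v\in G$ and $R\in\{\rho,8\rho\}$, the set $A\cap B_R(v)$ has at least $(1-2\gamma)(2R)^d$ points, all within graph distance $(1+2\gamma)R$ of $v$.
- The number $\rho/2$ exceeds the bound of Lemma C.1. It also exceeds the graph distance from $0$ to $Le_1$, to $Le_2$, and to every vertex of the blocks of $\mathcal B_0$ and their bridges.

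Let $\Lambda\ge100\rho$ be an odd multiple of $L$. For $c\in\mathbb Z^2$, the *cell* $c$ is the half-open cube of side $\Lambda$ centred at $o_c=(\Lambda c,0,\dots,0)$. It *owns* the blocks of $\mathcal B_z$ for which $Lz$ lies in it. By (c), these form a connected network. The *window* of a vertex $v$ is the $3\times3$ square of cells centred at the cell containing $(v_1,v_2,0,\dots,0)$. Below, translations are by the vectors $o_c$.

**Patterns.** A *symbol* consists of a tile of $W$, a row letter, a column letter, and a set of sides of the tile, called *walls*. The east or west side may be a wall only if it carries the row letter. The north or south side may be a wall only if it carries the column letter.

A *pattern* assigns symbols or blanks to a set of cells. It is *admissible* if adjacent cells of its domain obey two rules.

- **Rule 1.** A side of a symbol is a wall exactly when the cell on that side is blank.
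- **Rule 2.** Adjacent symbols have matching tiles. Horizontal neighbours have the same row letter and the same north and south walls. Vertical neighbours have the same column letter and the same east and west walls.

For any pattern $\pi$, let $G_\pi$ consist of the blocks owned by cells carrying symbols, and the bridges between these blocks. It is a network and an induced subgraph of $G$, with base set $I\cap G_\pi$.

**Colours.** Consider the network in which every cell carries a symbol. Its ordered edges fall into finitely many translation classes. We call them *colours* and number them $1,\dots,M$. The number $M$ depends only on $d$.

For each ordered edge $(u,v)$ of $G_\pi$, Lemma C.1 gives a modification of the base set within $B_{\rho/2}(u)$. It preserves independence, adds as many vertices as it removes, omits $u$, and leaves $v$ as the only selected neighbour of $u$. These requirements depend only on $G_\pi\cap B_\rho(u)$. We can therefore choose the modification by a translation-invariant rule depending only on this set, for infinite patterns as well.

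Let $I_m(\pi)$ result from applying the modifications for all edges of colour $m$ in $G_\pi$. They do not interact, since these edges are translates by at least $\Lambda$. Hence:

- **(P1)** $I_m(\pi)$ is independent, and is maximum in $G_\pi$ when $G_\pi$ is finite.
- **(P2)** If $(u,v)$ is an edge of $G_\pi$ of colour $m$, then $I_m(\pi)\cap B_1(u)=\{v\}$.
- **(P3)** Whether $v\in I_m(\pi)$ depends only on the restriction of $\pi$ to the window of $v$.

**Labels.** A *state* is a triple $(v,\pi,m)$, where $\pi$ is an admissible pattern on the window of $v$ and $v\in I_m(\pi)$. Two distinct states are *neighbours* if their vertices are at distance at most $1$ and their patterns agree on common cells. A *label* is a translation class of states. Two labels are adjacent in $H$ if they have neighbouring representatives.

The graph $H$ is finite. It is computable from $W$, since all other data depend only on $d$ and enter through finite tables. If fewer than two labels arise, $W$ has no tiling, and we output two isolated vertices instead. Theorem 3.1 covers this case.

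The index $m$ is a proper $M$-colouring of $H$. Indeed, neighbouring states $(v,\pi,m)$ and $(v',\pi',m)$ would have $v\ne v'$. By (P3), both vertices would belong to $I_m(\pi\cup\pi')$, contrary to (P1).

## F From Compatible Sets to Tilings

Fix a finite compatible set $T$ and a measure $\mu$ on it of mass at most $1$. Put
$$\Delta=M\alpha_\mu(T)-\mu(T).$$
The colour classes $C_m$ of $T$ are independent. The numbers $\alpha_\mu(T)-\mu(C_m)$ are thus nonnegative, and they sum to $\Delta$.

Let $T_0=T$. Let $T_{k+1}$ consist of the points of $T_k$ that conflict with points of $T_k$ of every other colour.

**Lemma F.1.** *We have $\mu(T\setminus T_k)\le M^{2k}\Delta$. If $X\subset T_k$ has a single colour different from $m$, the points of $T_k\cap C_m$ in conflict with $X$ have mass at least $\mu(X)-M^{2k}\Delta$.*

*Proof.* Call the latter set $X'$ and put $b_k=\Delta+\mu(T\setminus T_k)$. The set $X\cup((T_k\cap C_m)\setminus X')$ is independent, so $\mu(X')\ge\mu(X)-b_k$. Apply this, for each ordered pair of colours, to the points of the first colour with no conflict of the second. We get $b_{k+1}\le(1+M(M-1))b_k\le M^2b_k$, and $b_0=\Delta$. ∎

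**Lifting paths.** A *marked point* is a point of $T$ together with a state $(u,\pi,m')$ representing its label. We say that it lies *over* $u$ and *sees* $\pi$. Distances between marked points refer to their actual positions in $T$.

Suppose such a point belongs to $T_{k+1}$, and let $(u,v)$ be an edge of $G_\pi$ of colour $m$. By (P2), $m\ne m'$. So the point conflicts with some point of $T_k\cap C_m$. Every such point can be marked by a neighbouring state $(v',\pi',m)$. Properties (P2) and (P3), applied to $\pi\cup\pi'$, force $v'=v$.

We can thus *lift* paths to $T$. Each step moves a distance at most $1$ and lowers the index $k$ by one. The content of a cell is unchanged while that cell stays in the window.

Every marked point lies over a block owned by a cell where it sees a symbol, or over a bridge between two such blocks. Starting from a sufficiently large index, we can therefore lift a path to the centre of a cell carrying a symbol. Its length is at most an integer $D_0$ depending only on $d$.

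**Lemma F.2.** *Let $\Pi$ be a rectangle of at most $2\times2$ cells, and let $v\in L\mathbb Z^d$ lie in the convex hull of their centres. Let $x,x'\in T_k$, with $k\ge9\rho$, be marked over $v$ and see symbols throughout $\Pi$. If $\|x-x'\|\le6\rho$, then $\|x-x'\|\le3\rho$, and they see the same symbols on $\Pi$.*

*Proof.* A path of at most $9\rho$ steps from $v$ stays in $\Pi$, and uses only blocks owned by $\Pi$ and bridges between them. All windows along it contain $\Pi$. It can therefore be lifted from both $x$ and $x'$.

Lift shortest paths to obtain a point $x_a$ from $x$ for each $a\in A\cap B_{8\rho}(v)$, and a point $x'_a$ from $x'$ for each $a\in A\cap B_\rho(v)$. This list has at least $(1-2\gamma)(16^d+2^d)\rho^d$ entries, all in the cube of side $16\rho(1+2\gamma)$ centred at $x$. That cube holds at most
$$(16\rho(1+2\gamma)+1)^d\le(16\rho(1+3\gamma))^d$$
points at pairwise distances greater than $1$. By (2), two entries are at distance at most $1$.

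By compatibility, their labels are equal or adjacent. The underlying vertices $a,a'$ are then within distance $1$ up to a translation. This translation is zero, because $\|a-a'\|\le16\rho<\Lambda-1$. Since $A$ is independent, $a=a'$. So the two entries are $x_a$ and $x'_a$ for some $a\in B_\rho(v)$, and they see the same pattern. It follows that $x,x'$ see the same symbols on $\Pi$ and that $\|x-x'\|\le2(1+2\gamma)\rho+1\le3\rho$. ∎

**Moves.** The constructions below depend on an integer $n$, and lift paths whose total length is bounded in terms of $d$ and $n$. Let $D=D(n)$ be an integer exceeding this bound by $D_0+9\rho$. When we start in $T_D$, the index is always large enough for lifting and for Lemma F.2.

In the setting of that lemma, call two points *close* if their distance is at most $3\rho$. A *hop* lifts a fixed path of at most $\rho/2$ steps from $v$ to $v\pm Le_1$ or $v\pm Le_2$. As long as hops start and end in the convex hull of the centres of $\Pi$, the lemma has three consequences:

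- Closeness is transitive.
- Close points remain close after the same hop.
- Close points remain close after two hops performed in opposite orders.

The triangle inequality bounds the relevant distances by $6\rho$, $4\rho$ and $5\rho$, respectively.

A *move* consists of $\Lambda/L$ hops from a cell centre to an adjacent one. By Rule 1, it is possible whenever the current symbol has no wall on that side. The old and new symbols obey Rule 2. Close points over a centre have the same symbol, and moves preserve closeness. If a symbol has no wall on two perpendicular sides, the rules force symbols throughout the corresponding $2\times2$ square. Exchanging hops one pair at a time then shows that **the two moves commute up to closeness**.

**The rectangle of symbols.** Suppose $T_D\ne\emptyset$. Lift a path to a centre and translate the marking to obtain a point $x_{0,0}$ over $o_0$. In each of the four directions, move from $x_{0,0}$ until a wall is met or $n$ moves have been made. This gives points $x_{i,0}$ for $i\in\mathcal I$ and $x_{0,j}$ for $j\in\mathcal J$, where $\mathcal I,\mathcal J$ are integer intervals. Define $x_{i,j}$ by vertical moves from $x_{i,0}$.

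We claim that these moves are possible on $\mathcal I\times\mathcal J$, and that each horizontal move away from column $0$ ends close to the next point of its row. Use induction on $|j|$. If the claim holds in one row, its symbols obey Rule 2 and so have the same north and south walls. The next row therefore exists, and commutation gives the claim for it.

Thus the symbols of the $x_{i,j}$ obey Rule 2 throughout the rectangle. Also, $x_{i,j}$ is close to any point reached from $x_{0,j}$ by the corresponding horizontal moves.

**Lemma F.3.** *If $T_{D(n)}\ne\emptyset$, then $W$ tiles an $n\times n$ square.*

*Proof.* If $|\mathcal I|\le n$, walls stopped both horizontal walks. By Rule 2, every row then has walls at both ends, and both walls carry its row letter. The rectangle of tiles can thus be repeated horizontally. The same argument applies vertically. ∎

**Lemma F.4.** *Suppose $W$ has no periodic tiling. For every $\theta>0$ there is $\delta>0$, independent of $T$ and $\mu$, such that $\Delta\ge\delta$ whenever some unit cube has mass at least $\theta$.*

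*Proof.* Put
$$\theta'=\frac{\theta}{2K(2D_0+1)^d},\qquad n=\lceil2/\theta'\rceil,\qquad D=D(n),\qquad\delta=\frac{\theta'}{2(D+1)M^{2D}},$$
and suppose $\Delta<\delta$. By Lemma F.1, restricting to $T_D$ and lifting a path of at most $D$ steps in all possible ways loses mass at most $\theta'/2$. Here we start from a set of one colour, and after each step the set again has one colour.

Some label has mass at least $\theta/K$ in the given cube. Mark its points in that cube and in $T_D$ with the same state, and lift one path to a centre in all possible ways. The endpoints have mass at least $\theta/(2K)$ and lie in a cube of side $2D_0+1$. Some unit cube therefore contains a set $X_0$ of endpoints of mass at least $\theta'$. They are mutually close. Build the rectangle from one of them.

For $i\in\mathcal I$, let $X_i$ consist of all points reached from $X_0$ by the horizontal moves leading to column $i$. They are close to $x_{i,0}$, and $\mu(X_i)\ge\theta'/2$.

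Suppose a horizontal walk makes $n$ moves. Since $(n+1)\theta'/2>1$, two sets $X_i,X_{i'}$ with $i<i'$ share a point of $T$. Hence $\|x_{i,0}-x_{i',0}\|\le6\rho$. After translating a marking, Lemma F.2 shows that these points are close. Vertical moves preserve closeness, so columns $i$ and $i'$ carry the same symbols. The columns $i,\dots,i'-1$ can then be repeated horizontally. If neither horizontal walk makes $n$ moves, all the columns can be repeated, as in Lemma F.3.

The same reasoning gives a range of rows that can be repeated vertically. The intersection of the two ranges generates a periodic tiling, a contradiction. ∎

## G Proof of Theorem 4.1

Take $H$ and $M$ from Appendix E, and let $r=1/M$.

**Calibration.** Suppose $H$ has a clique of size $M$, and place its labels at a single input. Then $T_k=T$ for all $k$. Lift a path to a centre and make one hop. The labels before and after the hop are neither equal nor adjacent, since $1<L<\Lambda-1$. This is impossible in a clique. So $r\omega(H)<1$, and Corollary 3.1 applies.

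**No tiling implies a linear bound.** Choose $n$ such that $W$ cannot tile an $n\times n$ square, and let $D=D(n)$. By Lemma F.3, $T_D=\emptyset$ for every finite compatible $T$. Lemma F.1 gives $\mu(T)\le M^{2D}\Delta$. Hence $r\chi_d(H)\le(1+M^{-2D})^{-1}$, and Theorem 3.1 yields
$$\mathcal E\le(1+M^{2D})\,\mathcal E_\phi .$$

**No periodic tiling implies consistency.** Fix $\mathbb P$ and suppose $\mathcal E_\phi(f_k)\to0$. Let $T^{(k)}$ be the compatible sets of Lemma A.1. By (1),
$$M\alpha_{\mathbb P}(T^{(k)})-\mathbb P(T^{(k)})\le M\mathcal E_\phi(f_k)\to0 .$$
Lemmas A.2 and F.4 imply that $\mathbb P(T^{(k)}\cap(Q\times\mathcal Y))\to0$ for each unit cube $Q$. Finitely many such cubes carry all but an arbitrarily small mass, so $\mathbb P(T^{(k)})\to0$. The second inequality in (1) gives $\mathcal E(f_k)\to0$.

For the two converses, let $\pi$ be an admissible pattern on all of $\mathbb Z^2$. For each $m$ and each $v\in I_m(\pi)$, place at $v$ the label of the state $(v,\pi_v,m)$, where $\pi_v$ is the restriction of $\pi$ to the window of $v$. Call the resulting set $U_\pi$. Any two of its points at distance at most $1$ have distinct adjacent labels. So $U_\pi$ is compatible, and its independent subsets project injectively to independent sets of $G_\pi$.

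**A periodic tiling implies inconsistency.** Take one square period. Put walls on its boundary and blanks outside, and read the row and column letters from the boundary. This gives an admissible pattern $\pi$ with finitely many symbols. By (P1), $|U_\pi|=M\alpha(G_\pi)$. Hence $\chi_f(U_\pi)\ge M$, and the second part of Theorem 3.1 applies.

**Any tiling excludes uniform consistency.** Turn the tiling into a pattern $\pi$ without walls, using constant row and column letters. Let $G_n$ be the network of an $n\times n$ square of cells, and let $V_n$ be the part of $U_\pi$ located in $G_n$. By (P1) and (P3),
$$|V_n|\ge M\alpha(G_n)-O(n),\qquad\alpha(V_n)\le\alpha(G_n),\qquad\alpha(G_n)\ge n^2 .$$
Thus $|V_n|/\alpha(V_n)\ge M-o(1)$. Delete the points of $V_n$ with no conflict, which cannot decrease this ratio, and contract slightly as in Appendix A. Let $\mathbb P_n$ be uniform on the resulting set. Since $H$ is $M$-colourable, its optimal accuracy satisfies $r\le a_n^\star\le r+o(1)$.

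Colourability also gives $r\mathbb P_n(T)\le\alpha_{\mathbb P_n}(T)$ for every compatible $T$. So Lemma A.1 yields $1-\mathcal R_\phi^\star\le a_n^\star$. Lemma A.3 supplies $f_n$ with $\mathcal R(f_n)=1$ and $1-\mathcal R_\phi(f_n)\ge r-1/n$. Under $\mathbb P_n$, we therefore have $\mathcal E_\phi(f_n)\to0$ while $\mathcal E(f_n)\ge r$. ∎

## H Proof of Corollary 4.3

By Theorem 3.1, the loss $\phi^{H,1/M}$ is inconsistent for some distribution with at most $N$ atoms exactly when some compatible set of at most $N$ points has $\chi_f\ge M$. This condition is decidable. There are finitely many labelled conflict graphs to consider, their fractional chromatic numbers are values of linear programs, and realizability in $\mathbb R^d$ is the feasibility of a Boolean combination of linear inequalities.

If the corollary failed for a computable function $N$, running this test with $N(K)$ would decide consistency. That contradicts Corollary 4.1. ∎
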